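# Random minimax rates for the variance component of spatially dependent extreme value indices

Claude

*Autonomous unpublished manuscript*

## Abstract

In the mixed effects model of Momoki and Yoshida (2026), the logarithms of the extreme value indices (EVIs) of $J$ areas are correlated Gaussian variables with variance $\sigma^2$. We determine how accurately $\sigma^2$ can be estimated when the areas fill a bounded region of $\mathbb R^d$ evenly. We assume a known Matérn correlation with smoothness $d/4\le\nu<1$, tails with a Hall-type remainder of order $y^{-\beta}$, and $J$ growing as a power of the common sample size $n$. The minimax rate has a random exponent, set by the largest EVI $\gamma_{\max}$ in the region. For the exponential correlation in the plane, the rate is
$$J^{-1/2}+(nJ)^{-\beta\gamma_{\max}/(3\beta\gamma_{\max}+1)}$$
up to arbitrarily small powers of $n$, and it is attained without knowledge of $\beta$. For known $\beta$, we also find the exact bound at the $\sqrt J$ scale: only areas whose EVI exceeds an explicit critical level contribute information. With positive probability there are none, so no estimator is uniformly $\sqrt J$-consistent.

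## 1 Introduction

The EVI $\gamma$ of a Pareto-type distribution is estimated from observations above a threshold, and the error of the Pareto approximation limits how low that threshold can be. For one sample of size $n$ and an error of order $y^{-\beta}$, the best rate is $n^{-\beta\gamma/(2\beta\gamma+1)}$ (Hall and Welsh 1984; Drees 2001; Carpentier and Kim 2015). Samples that share an EVI can be pooled (Chen et al. 2022; Daouia et al. 2024).

For areas with different EVIs, Momoki and Yoshida (2025) introduced a model with independent random effects. Momoki and Yoshida (2026) then allowed correlation, taking $\gamma_j=\exp(\mu+V_j)$ with $\boldsymbol V\sim N_J(\boldsymbol 0,\sigma^2\boldsymbol D)$ and $\boldsymbol D$ known. The parameter $\sigma^2$ governs how strongly their predictor smooths across areas. Under conditions on the tails and thresholds, their Theorem 1 states that $\sqrt J(\hat\sigma^2-\sigma^2)$ is asymptotically normal with variance $2\sigma^4$, the variance one would obtain by observing the EVIs themselves. Their spatial design (D1) and their simulations use an exponential correlation function.

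The closest results for such correlations concern Gaussian fields observed with unbiased noise on a bounded region. For the exponential correlation on a line, noise reduces the rate to the fourth root of the number of observations (Chen et al. 2000; see also Gloter and Jacod 2001). Under an eigenvalue assumption, Tang et al. (2021) obtained the exponent $1/(2+4\nu/d)$ for Matérn fields. Extreme value data add a difficulty that these results do not cover. The Pareto approximation leaves a bias in every area, and a spatial pattern of biases can imitate a larger $\sigma^2$. Moreover, the order of each bias depends on the random effect itself.

This study gives matching lower and upper bounds that account for both noise and bias. They hold for evenly spread sites, polynomially many areas, and Matérn smoothness $d/4\le\nu<1$, which includes the exponential correlation on the line and in the plane. Section 2 describes the model and an estimator. Section 3 gives the optimal exponent (Theorem 1) and the exact bound at the $\sqrt J$ scale (Theorem 2). Section 4 specializes them to the exponential correlation, and Section 5 discusses their scope. The proofs are in the Appendix.

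## 2 Mixed Effects Model on a Bounded Region

### 2.1 The model

Area $j\in\{1,\dots,J\}$ is located at $s_j\in\mathcal S:=[0,1]^d$. Let $Z$ be a continuous Gaussian field with mean zero and variance one. Put
$$\gamma(s):=\exp\{\mu+\sigma Z(s)\},\qquad V_j:=\sigma Z(s_j),\qquad \gamma_j:=\gamma(s_j),\qquad \gamma_{\max}:=\max_{s\in\mathcal S}\gamma(s).$$
The correlation matrix of $\boldsymbol Z:=(Z(s_j))_{j\le J}$ is $\boldsymbol D$. Given $Z$, the observations $Y_{ij}$, $i\le n$, $j\le J$, are independent, and their law in area $j$ depends only on $V_j$:
$$P(Y_{ij}>y\mid Z)=y^{-1/\gamma_j}\mathcal L_j(y;V_j),\qquad y\ge1. \tag{1}$$

We concentrate on $\sigma^2$. Under the conditions below, $\boldsymbol 1^\top\boldsymbol D^{-1}\boldsymbol 1$ is bounded, so $\mu$ cannot be estimated consistently even from the $\gamma_j$.

### 2.2 Estimation method

We split the sample of each area in half and compute two estimates $T_j$ and $T_j'$ of $\log\gamma_j$. They are constructed in Lemma 1 to have very small bias, at the cost of a possibly diverging variance.

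Next, we choose $M$ disjoint blocks of neighboring sites in a part of $\mathcal S$ where the tails are heavy. Let $\boldsymbol G$ be the $M\times J$ matrix that forms block averages. The estimator is
$$\boldsymbol T^\top\boldsymbol A\boldsymbol T',\qquad \boldsymbol A:=M^{-1}\boldsymbol G^\top(\boldsymbol G\boldsymbol D\boldsymbol G^\top)^{-1}\boldsymbol G. \tag{2}$$
Averaging before forming a quadratic statistic is the pre-averaging idea of Jacod et al. (2009). Appendix C specifies how the blocks are selected from the data.

## 3 Asymptotic Theory

### 3.1 Conditions

All limits are taken as $n\to\infty$.

- **(C1)** $\log J/\log n\to\kappa\in(0,\infty)$.
- **(C2)** For some $c_0>0$, distinct sites are at least $c_0J^{-1/d}$ apart, and every point of $\mathcal S$ is within $c_0^{-1}J^{-1/d}$ of a site. The empirical distribution of the sites converges weakly to a measure $\pi$.
- **(C3)** $Z$ has a fixed, known Matérn correlation function with smoothness $\nu\in[d/4,1)$.
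- **(C4)** For constants $\beta>0$ and $B>1$, there are $a_j(v)\in[1/B,B]$ such that
$$|\mathcal L_j(y;v)-a_j(v)|\le By^{-\beta}\qquad\text{for all }y\ge1,\ v\in\mathbb R,\ j\le J.$$

Condition (C4) is the uniform form of Hall's condition that is customary in minimax theory. The functions $a_j$ and $\mathcal L_j$ are unknown.

Let $\mathcal P_n$ be the set of joint laws of $Z$ and the data that satisfy (1) and (C4) with $\mu\in I_0$ and $\sigma^2\in I$. Here $I_0$ is a compact interval, possibly a single point, and $I\subset(0,\infty)$ is a compact interval of positive length. An estimator is any function of the data.

### 3.2 Optimal rate and exact bound

Put $\alpha:=2\nu/d$, so that $\alpha\ge1/2$, and define
$$r(\gamma):=\left(2+2\alpha+\frac{\alpha+1/2}{\beta\gamma}\right)^{-1},\qquad \delta_n:=J^{-1/2}+(nJ)^{-r(\gamma_{\max})}.$$
The rate $\delta_n$ is a random variable.

**Theorem 1.** *Suppose that (C1)–(C4) hold.*

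*(a) For every sequence of estimators $\hat\sigma^2$ and every $\varepsilon>0$,*
$$\inf_{P\in\mathcal P_n}P\left(|\hat\sigma^2-\sigma^2|\le n^{-\varepsilon}\delta_n\right)\to0.$$

*(b) There is a sequence of estimators, not depending on $\beta$, $B$, $I_0$ or $I$, such that for every $\varepsilon>0$,*
$$\inf_{P\in\mathcal P_n}P\left(|\hat\sigma^2-\sigma^2|\le n^{\varepsilon}\delta_n\right)\to1.$$

The two terms of $\delta_n$ have the same exponent when $\gamma_{\max}$ equals
$$\gamma_c:=\frac{(2\alpha+1)\kappa}{4\beta(1-\alpha\kappa)}.$$
If $\alpha\kappa\ge1$, we set $\gamma_c:=\infty$. Let
$$\pi_c:=\pi\{s\in\mathcal S:\gamma(s)>\gamma_c\}$$
be the limiting fraction of areas above this level. With $\Phi$ the standard normal distribution function, write
$$\Psi_n(\hat\sigma^2,z):=\inf_{P\in\mathcal P_n}\left\{P\left(|\hat\sigma^2-\sigma^2|\le z\sigma^2\sqrt{2/J}\right)-E_P\left[2\Phi(z\sqrt{\pi_c})-1\right]\right\}.$$

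**Theorem 2.** *Suppose that (C1)–(C4) hold.*

*(a) For every sequence of estimators and every $z>0$, $\limsup\Psi_n(\hat\sigma^2,z)\le0$.*

*(b) There is a sequence of estimators, depending on $\beta$, $B$, $I_0$ and $I$, such that $\Psi_n(\hat\sigma^2,z)\to0$ for every $z>0$.*

We add three remarks.

- **(R1)** Theorem 2 identifies the best error distribution as the normal mixture with variance $2\sigma^4/(J\pi_c)$. Since $P(\pi_c=0)>0$, no estimator is uniformly $\sqrt J$-consistent. The interval $\hat\sigma^2(1\pm1.96\sqrt{2/J})$ therefore has worst-case asymptotic coverage below 95%, whichever estimator is used. By Theorem 1(a), no deterministic polynomial rate holds uniformly either, because $\gamma_{\max}$ is arbitrarily small with positive probability.

- **(R2)** The laws used in the lower bounds satisfy $\mathcal L_j=a_j+o(y^{-\beta})$ uniformly, with $a_j$ continuous. They thus meet condition (A1) of Momoki and Yoshida (2026) with second-order coefficient $b_j\equiv0$, and their condition (A5) with zero bias. Neither a choice of thresholds nor a correction for $b_j$ can remove the loss. These laws vary with $n$, so our bounds concern uniform performance.

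- **(R3)** The exponent has an informal explanation. Accuracy $\delta$ requires $M=\delta^{-2}$ spatial contrasts, which have size $\delta^\alpha$. Biases of size $\delta^{\alpha+1/2}$ change their variance by a factor $1+\delta$. Hence only $k=n\delta^{(\alpha+1/2)/(\beta\gamma)}$ exceedances per area can be trusted. Resolving the contrasts requires $Jk\ge M^{1+\alpha}$, that is, $\delta\ge(nJ)^{-r(\gamma)}$. The theorems include the case $k\ll1$, in which most areas have no such exceedance.

## 4 The Exponential Correlation

The design $D_{jl}=\exp(-|s_j-s_l|/\phi)$ with fixed range $\phi$ has $\nu=1/2$. The results become the following.

| | $r(\gamma)$ | Limit as $\beta\to\infty$ | $\gamma_c$ |
|---|---|---|---|
| $d=1$ | $\dfrac{2\beta\gamma}{8\beta\gamma+3}$ | $\dfrac14$ | $\dfrac{3\kappa}{4\beta(1-\kappa)}$ for $\kappa<1$ |
| $d=2$ | $\dfrac{\beta\gamma}{3\beta\gamma+1}$ | $\dfrac13$ | $\dfrac{\kappa}{\beta(2-\kappa)}$ for $\kappa<2$ |

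The limits as $\beta\to\infty$ are the exponents of Chen et al. (2000) and Tang et al. (2021). For finite $\beta$, the exponent is strictly smaller than these, and also smaller than the Hall–Welsh exponent for a pooled sample of size $nJ$.

As a rough illustration, the rainfall data of Momoki and Yoshida (2026) have $J=1138$ and $n\approx15695$. This gives $\kappa\approx0.73$ and $\gamma_c\approx0.57/\beta$. For $\beta=1$, the value for a shifted Pareto law, $\log\gamma_c$ lies about 3.6 fitted standard deviations above their estimate of $\mu$. This calculation ignores constants and is not a finite-sample statement.

## 5 Discussion

Under (C1)–(C4), the heaviest tails determine how well the variance of the random effects can be estimated. Areas with $\gamma_j>\gamma_c$ are as informative at the $\sqrt J$ scale as if their EVIs were observed, and the others add nothing at that scale. If no area exceeds $\gamma_c$, the optimal exponent is attained by using only a neighborhood of the maximum of the field.

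Theorem 1 leaves factors $n^{o(1)}$ undetermined. Both bounds use $\nu\ge d/4$, and we make no claim for rougher fields. We have retained the conditional independence of the areas assumed in the original model. Finally, our estimators are designed to show that the lower bounds are sharp, and we have not studied them numerically.

## Appendix

### A. Preliminaries

Constants $C$ may change from line to line. Put $W_j:=\log\gamma_j$ and $\theta(\gamma):=(1+\kappa)r(\gamma)$. The function $\theta$ is continuous and strictly increasing, with $\theta(0)=0$, and $\theta(\gamma)<\kappa/2$ exactly when $\gamma<\gamma_c$. Uniformly in $\gamma_{\max}$,
$$\delta_n=n^{-\min\{\theta(\gamma_{\max}),\,\kappa/2\}+o(1)}.$$
We also have
$$\theta(\gamma)\ge t\iff 1+\kappa-(2+2\alpha)t\ge\frac{(\alpha+1/2)t}{\beta\gamma}. \tag{3}$$

For a fixed integer $L$, partition $\mathcal S$ into $L^d$ equal cubes, called *cells*. A *region* $R$ is a union of cells, and $J_R$ is the number of sites in it. By (C2), $\pi$ has a density bounded away from zero and infinity, and $J_R/J\to\pi(R)$.

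The Matérn correlation is positive, satisfies $1-D_{jl}\asymp|s_j-s_l|^{2\nu}$, and has spectral density of exact order $(1+|\omega|^2)^{-\nu-d/2}$. The Cauchy–Schwarz inequality in the Fourier domain therefore gives
$$\Big(\sum_ix_if(u_i)\Big)^2\le C\|f\|_{H^{\nu+d/2}}^2\operatorname{Var}\Big[\sum_ix_iZ(u_i)\Big] \tag{4}$$
for $f\in C_c^\infty(\mathbb R^d)$ and finitely many $u_i\in\mathcal S$, $x_i\in\mathbb R$. Here $H^m$ is the Sobolev space.

Take $f=1$ on $\mathcal S$. Then (4) shows that the correlation function minus a small positive constant is positive semidefinite on $\mathcal S$. Hence $Z$ is, in law, a nondegenerate normal variable plus an independent continuous field. This proves the first of the following facts. The second follows from Jensen's inequality.

- **(F1)** The supremum and infimum of $Z$ over a cell have bounded densities with full support.
- **(F2)** For every $\sigma$-field $\mathcal A$, $E\|E[\boldsymbol Z\mid\mathcal A]\|_\infty\le E\sup_{\mathcal S}|Z|<\infty$.

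### B. Lower bounds

We combine the broken Pareto tails of Hall and Welsh (1984) with the device of hiding a variance in a random mean, as in Wang et al. (2008). The functions $\mathcal L_j$ must be chosen independently of $Z$, whereas the most harmful choice depends on $Z$. We therefore superpose finitely many perturbations, one for each relevant type of realization.

#### B.1 The prior

A *layer* is a triple $(R,t,g)$, where $R$ is a region, $g>0$, and $\theta(g)<t<\kappa/2$. Fix finitely many layers, indexed by $\ell$. By (3), we can choose $\zeta\in(0,1)$ so that every layer satisfies
$$1+\kappa-(1-\zeta)^2\frac{(\alpha+1/2)t}{\beta g}<(2+2\alpha)t-\zeta. \tag{5}$$
For each layer, define
$$M:=\lceil n^{2t}\log n\rceil,\qquad \bar\eta:=n^{-(\alpha+1/2)t}\log n,\qquad \bar x:=(1-\zeta)(\alpha+1/2)\,t\,\beta^{-1}\log n.$$
Note that $M=o(J)$.

We attach an orthogonal projection $\boldsymbol H$ to each layer. If $R=\emptyset$, let $\boldsymbol H=\boldsymbol 0$. Otherwise, select at most $M$ sites so that every site is within $CM^{-1/d}$ of a selected one. Condition $\boldsymbol Z$ on the selected coordinates and on all coordinates outside $R$. The conditional covariance is $\boldsymbol D^{1/2}\boldsymbol H_0\boldsymbol D^{1/2}$, where $\boldsymbol H_0$ is an orthogonal projection of rank at least $J_R-M$. Its diagonal vanishes outside $R$ and is at most $CM^{-\alpha}$ everywhere.

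Let $\boldsymbol H$ project onto the $J_R-2M$ eigenvectors of $\boldsymbol H_0\boldsymbol D\boldsymbol H_0$ with the smallest positive eigenvalues. This discards at least $M$ leading eigenvalues of a matrix with trace at most $CJM^{-\alpha}$. Therefore $\boldsymbol\Gamma:=\boldsymbol D^{1/2}\boldsymbol H\boldsymbol D^{1/2}$ satisfies
$$\Gamma_{jj}=0\ \ (s_j\notin R),\qquad \max_j\Gamma_{jj}\le CM^{-\alpha},\qquad \|\boldsymbol\Gamma\|\le CJM^{-1-\alpha}. \tag{6}$$
Put $p:=J-\operatorname{rank}\boldsymbol H$. Then $p\ge2M$ and $p/J\to1-\pi(R)$, and $p=2M$ if $R=\mathcal S$.

Fix $\mu\in I_0$ and draw $\sigma^2$ uniformly from $I$. Independently for each layer, draw $\tau_\ell$ uniformly from $[0,n^{-t_\ell}]$ and then $\boldsymbol\eta^\ell\sim N(\boldsymbol 0,\tau_\ell\boldsymbol\Gamma_\ell)$. All of these are independent of $Z$. Given $\gamma_j=\gamma$, let $\log Y_{ij}$ be nonnegative with hazard rate
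$$x\mapsto\gamma^{-1}\exp\Big\{-\min(1,\gamma\log n)\sum_\ell\eta_j^\ell\,1(x<\bar x_\ell)\Big\}. \tag{7}$$

By (6) and a union bound, $\|\boldsymbol\eta^\ell\|_\infty\le\bar\eta_\ell$ for all $\ell$ with probability tending to one. On this event, (7) differs from $1/\gamma$ by at most $2\log n\sum_\ell\bar\eta_\ell1(x<\bar x_\ell)$. With $a_j(v):=\lim_{y\to\infty}\mathcal L_j(y;v)$, we obtain
$$\left|\log\frac{\mathcal L_j(y;v)}{a_j(v)}\right|\le2\log n\sum_\ell\bar\eta_\ell\bar x_\ell\,1(\log y<\bar x_\ell)\le o(1)\,y^{-(1+\zeta)\beta}$$
uniformly in $j$, $v$ and $y\ge1$. Since $\mathcal L_j(1;v)=1$, also $a_j\to1$ uniformly. Thus the law drawn belongs to $\mathcal P_n$ with probability tending to one, and it has the property stated in (R2).

Consequently, the infima in Theorems 1(a) and 2(a) are at most the corresponding prior averages plus $o(1)$. Because $\min_j\gamma_j\ge1/\log n$ with probability tending to one, we may replace $\min(1,\gamma\log n)$ by $1$ in computing these averages. Let $\mathbb P$ denote the resulting joint law.

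#### B.2 The bound for one layer

**Proposition 1.** *Fix one of the layers $(R,t,g)$. Let $\Omega$ be a Boolean combination of finitely many events $\{\sup_{\mathcal C}\gamma\le g'\}$, with $\mathcal C$ a cell and $g'$ a constant. Suppose that $\gamma(s)\le g$ for all $s\in R$ on $\Omega$. Then, for all estimators and all $z>0$,*
$$\limsup\mathbb P\left(\Omega,\ |\hat\sigma^2-\sigma^2|\le z\sigma^2\sqrt{2/p}\right)\le\{2\Phi(z)-1\}\mathbb P(\Omega).$$

*Proof.* We drop the index of the fixed layer and put
$$u:=\sigma^2+\tau,\quad \boldsymbol W':=\boldsymbol W+\boldsymbol\eta,\quad \boldsymbol\xi:=\boldsymbol D^{-1/2}(\boldsymbol W'-\mu\boldsymbol 1),\quad \boldsymbol\xi_\perp:=\boldsymbol\xi-\boldsymbol H\boldsymbol\xi,\quad S:=|\boldsymbol\xi_\perp|^2/p.$$
Given $(\sigma^2,\tau)$, the vectors $\boldsymbol H\boldsymbol\xi$ and $\boldsymbol\xi_\perp$ are independent and centered normal, with covariances $u\boldsymbol H$ and $\sigma^2(\boldsymbol I_J-\boldsymbol H)$.

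Let $\mathcal G$ be generated by $u$, $\boldsymbol H\boldsymbol\xi$, $\boldsymbol\xi_\perp/|\boldsymbol\xi_\perp|$ and the variables of all other layers. Given $\mathcal G$, the variable $\sigma^2$ is uniform on $I\cap[u-n^{-t},u]$, and $pS/\sigma^2$ is an independent $\chi^2_p$ variable. Let $\mathcal F$ be generated by $\mathcal G$, $S$ and $\sigma^2$.

*Step 1: $\Omega$ is almost $\mathcal G$-measurable.* The vector
$$\boldsymbol W^\circ:=\boldsymbol W'+(\sqrt{u/S}-1)\boldsymbol D^{1/2}\boldsymbol\xi_\perp$$
is $\mathcal G$-measurable. We have $\boldsymbol D^{1/2}\boldsymbol\xi_\perp=\sigma E[\boldsymbol Z\mid(\boldsymbol I_J-\boldsymbol H)\boldsymbol D^{-1/2}\boldsymbol Z]$, and $u/S\to1$ in probability. So (F2) gives $\|\boldsymbol W^\circ-\boldsymbol W\|_\infty\to0$ in probability. Define $\Omega^\circ\in\mathcal G$ like $\Omega$, with $\max_{s_j\in\mathcal C}\exp(W_j^\circ)$ in place of $\sup_{\mathcal C}\gamma$. By continuity of $Z$ and (F1), $\mathbb P(\Omega\triangle\Omega^\circ)\to0$.

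*Step 2: on $\Omega^\circ$, the data reveal only $\boldsymbol W'$ and the other layers.* The hazard rate in area $j$ is
$$o_j(x)\exp\{-W_j'+\eta_j1(x\ge\bar x)\},$$
where $o_j(x)$ is the factor contributed by the other layers. Let $Q_{\boldsymbol\eta}$ be the corresponding law of the data, with $\boldsymbol W'$ and the $o_j$ held fixed. Given $\mathcal F$, the data follow the mixture of $Q_{\boldsymbol\eta}$ over
$$\boldsymbol\eta\sim N\big(\boldsymbol m,(\tau\sigma^2/u)\boldsymbol\Gamma\big),\qquad \boldsymbol m:=(\tau/u)\boldsymbol D^{1/2}\boldsymbol H\boldsymbol\xi. \tag{8}$$
We show that on $\Omega^\circ$ the total variation distance between this mixture and $Q_{\boldsymbol 0}$ tends to zero in probability.

Put $q_j:=Q_{\boldsymbol 0}(\log Y_{1j}\ge\bar x)$ and $k_j:=nq_j1(s_j\in R)$. On $\Omega^\circ$, outside an event of vanishing probability, $q_j\le\exp\{-(1-\zeta)\bar x/g\}$ for all $s_j\in R$. By (5), we then have
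$$\max_jk_j\le k:=J^{-1}n^{(2+2\alpha)t-\zeta}.$$

Let $\Lambda$ be the integral of $1(\|\boldsymbol\eta\|_\infty\le\bar\eta)\,dQ_{\boldsymbol\eta}/dQ_{\boldsymbol 0}$ with respect to (8). Its $Q_{\boldsymbol 0}$-mean is $\mathbb P(\|\boldsymbol\eta\|_\infty\le\bar\eta\mid\mathcal F)$, which tends to one in probability.

Given that an observation exceeds $\bar x$, its $Q_{\boldsymbol 0}$-cumulative hazard beyond $\bar x$ is exponential with rate $e^{\eta_j}$ under $Q_{\boldsymbol\eta}$. Thus, for one observation and $|\eta_j|,|\eta_j'|\le\bar\eta$, the $Q_{\boldsymbol 0}$-mean of the product of the two likelihood ratios is
$$1+q_j\frac{(e^{\eta_j}-1)(e^{\eta_j'}-1)}{e^{\eta_j}+e^{\eta_j'}-1}\le\exp\{q_j(\eta_j\eta_j'+C\bar\eta^3)\}.$$
For $s_j\notin R$ this mean equals one. With $\boldsymbol\eta,\boldsymbol\eta'$ drawn independently from (8), it follows that
$$\int\Lambda^2dQ_{\boldsymbol 0}\le\exp(CJk\bar\eta^3)\,E\exp\Big(\sum_jk_j\eta_j\eta_j'\Big). \tag{9}$$
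The first factor tends to one, because $Jk\bar\eta^3=n^{(1/2-\alpha)t-\zeta}\log^3n$ and $\alpha\ge1/2$.

For the second factor, diagonalize the covariance of $(\sqrt{k_j}\eta_j)_j$ under (8). Let $l_i$ be its eigenvalues and $w_i$ the coordinates of its mean. If all $l_i<1$, a Gaussian integral shows that the factor equals
$$\prod_i(1-l_i^2)^{-1/2}\exp\{w_i^2/(1-l_i)\}.$$
By (6),
$$\sum_il_i^2\le k^2n^{-2t}\|\boldsymbol\Gamma\|\operatorname{tr}\boldsymbol\Gamma\le C(Jk)^2n^{-(4+4\alpha)t}=Cn^{-2\zeta}.$$
Also $\sum_iw_i^2\le k|\boldsymbol m|^2$, and
$$k\,\mathbb E|\boldsymbol m|^2\le Ckn^{-2t}\operatorname{tr}\boldsymbol\Gamma\le CJk\,n^{-(2+2\alpha)t}=Cn^{-\zeta}.$$
So the right side of (9) tends to one in probability on $\Omega^\circ$. Hence $\int|\Lambda-1|\,dQ_{\boldsymbol 0}\to0$ there, which proves the claim.

*Step 3: the remaining problem.* By Steps 1 and 2, we may replace $\Omega$ by $\Omega^\circ$ and draw the data from $Q_{\boldsymbol 0}$, at a cost of $o(1)$. The law $Q_{\boldsymbol 0}$ is determined by $(\mathcal G,S)$. Therefore $\hat\sigma^2$ and $\sigma^2$ are now conditionally independent given $(\mathcal G,S)$.

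With probability tending to one, $[u-n^{-t},u]\subset I$. Bayes' formula then shows that, given $(\mathcal G,S)$, the variable $pS/\sigma^2$ has the $\chi^2_{p-2}$ law conditioned on the interval $[pS/u,\ pS/(u-n^{-t})]$. Since $p\ge2n^{2t}\log n$, both $\sqrt p\,\tau$ and $\sqrt p\,(n^{-t}-\tau)$ diverge in probability. Hence the $\chi^2_{p-2}$-probability of this interval tends to one.

For any value of $\hat\sigma^2$, the inequality $|\hat\sigma^2/\sigma^2-1|\le z\sqrt{2/p}$ confines $\log(pS/\sigma^2)$ to an interval of length $2z\sqrt{2/p}\,(1+o(1))$. By the central limit theorem for $\log\chi^2_{p-2}$, all such intervals have probability at most $2\Phi(z)-1+o(1)$. Integrating over $\Omega^\circ$ completes the proof. ∎

#### B.3 Proof of Theorem 1(a)

Choose $0=g_0<g_1<\dots<g_N<\gamma_c$ and $t_i\in(\theta(g_i),\kappa/2)$ with $t_i<\theta(g_{i-1})+\varepsilon/2$. This is possible with $g_N$ as close to $\gamma_c$ as we wish. Use the layers $(\mathcal S,t_i,g_i)$, $1\le i\le N$, and one layer with $R=\emptyset$.

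On $\Omega_i:=\{g_{i-1}<\gamma_{\max}\le g_i\}$, we have
$$n^{-\varepsilon}\delta_n\le n^{-t_i-\varepsilon/2+o(1)}=o(p_i^{-1/2}).$$
Proposition 1 with $z\downarrow0$ gives $\mathbb P(\Omega_i,\ |\hat\sigma^2-\sigma^2|\le n^{-\varepsilon}\delta_n)\to0$.

It remains to treat $\{\gamma_{\max}>g_N\}$. If $\gamma_c=\infty$, its probability can be made arbitrarily small. Otherwise, take $\theta(g_N)>\kappa/2-\varepsilon/2$. Then $n^{-\varepsilon}\delta_n=o(J^{-1/2})$ on this event, and Proposition 1 applies with the empty layer, for which $p=J$. ∎

#### B.4 Proof of Theorem 2(a)

Fix $L$, $g<\gamma_c$ and $t\in(\theta(g),\kappa/2)$. Use one layer $(R,t,g)$ for every region $R$. Let $R_-$ be the union of the cells on which $\sup\gamma\le g$. Apply Proposition 1 to each event $\{R_-=R\}$ with its own layer, and sum over $R$. Since $p/J\to1-\pi(R)$,
$$\limsup\mathbb P\left(|\hat\sigma^2-\sigma^2|\le z\sigma^2\sqrt{2/J}\right)\le\mathbb E\left[2\Phi\left(z\sqrt{1-\pi(R_-)}\right)-1\right].$$
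By continuity of the field, $\limsup_{L\to\infty}\{1-\pi(R_-)\}\le\pi\{\gamma\ge g\}$. As $g\uparrow\gamma_c$, this bound decreases to $\pi\{\gamma\ge\gamma_c\}$, which equals $\pi_c$ almost surely by Fubini's theorem. Thus the prior average of the expression in $\Psi_n$ has upper limit at most a number that can be made arbitrarily small. ∎

### C. Upper bounds

#### C.1 An area-wise statistic with small bias

A threshold may have to be so high that most areas never exceed it. We therefore replace ratio estimators by polynomials in empirical tail probabilities. The truncation of products below follows the idea of Smolyak (1963), and a similar truncation appears in Robins et al. (2008).

**Lemma 1.** *Fix $K>1$, $c>0$ and $\zeta>0$. There is a statistic $T$ of $n$ i.i.d. observations, depending only on $(n,K,c,\zeta)$, with the following property. Suppose that $\bar F(x):=P(Y>e^x)$ satisfies $|e^{x/\gamma}\bar F(x)-a|\le Ke^{-\beta x}$ for $x\ge0$, with $a,\beta,\gamma\in[1/K,K]$. Then, for all $n\ge n_0(K,c,\zeta)$,*
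$$|ET-\log\gamma|\le n^{-\beta\gamma c+\zeta},\qquad \operatorname{Var}T\le n^{c-1+\zeta}+n^{-2\beta\gamma c+2\zeta}.$$

*Proof.* Write $\lambda:=1/\gamma$ and $\rho:=\beta\gamma\le K^2$. The symbol $\lesssim$ hides constants and powers of $\log n$.

*Pilot estimates.* Use half of the sample to fit $\hat ae^{-\hat\lambda x}$ to the empirical version of $\bar F$ at $x_0:=\log n/(2K)$ and $x_0+1$. Truncate $\hat a$ and $\hat\lambda$ to $[1/K,K]$, and set both to one if a count is zero. Both expected counts are at least $\sqrt n/C$. By Bernstein's inequality, their relative errors are at most $n^{-1/8}$, except with probability $C\exp(-n^{1/4}/C)$. Outside this exceptional event,
$$|\hat a-a|+|\hat\lambda-\lambda|\le n^{-b},\qquad b:=1/(10K^2). \tag{10}$$
The statistic constructed below is bounded by a fixed power of $n$, so the exceptional event is negligible. We condition on pilots satisfying (10).

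*Reduction to a polynomial.* Put $f(x):=(a/\hat a)e^{-(\lambda-\hat\lambda)x}$ and $\boldsymbol\omega:=(f(0)-1,f'(0))$. Then $|\boldsymbol\omega|\lesssim n^{-b}$ and
$$\log\gamma=-\log\{\hat\lambda-\omega_2/(1+\omega_1)\}. \tag{11}$$
Choose an integer $q$ with $bq>K^2c$. Replacing (11) by its Taylor polynomial of degree $q$ in $\boldsymbol\omega$ causes an error $\lesssim n^{-\rho c}$.

*Linear approximations to $\boldsymbol\omega$.* For $0\le u\le c$, let $f_u$ be the polynomial of degree $q$ that interpolates $\bar F(x)e^{\hat\lambda x}/\hat a$ at the points $u\hat\lambda^{-1}\log n+i$, $0\le i\le q$. Put $\boldsymbol\omega(u):=(f_u(0)-1,f_u'(0))$.

At these points, the interpolated function equals $f(x)+O(n^{-\rho u})$. On $[0,C\log n]$, $f$ differs from its Taylor polynomial of degree $q$ at zero by $\lesssim n^{-bq}$. The interpolation weights for $f_u(0)$ and $f_u'(0)$ are $\lesssim1$. Hence
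$$|\boldsymbol\omega(u)-\boldsymbol\omega|\lesssim n^{-\rho u}.$$
Since $\boldsymbol\omega(u)$ is affine in $\bar F$, any subsample of size $\asymp n$ gives an unbiased estimator of it. Its variance is $\lesssim n^{u-1}$, because $\bar F(x)e^{2\hat\lambda x}\le Cn^u$ at the interpolation points.

*Truncated products.* Choose an integer $N$ with $K^2cq/N<\zeta/2$. Put $\boldsymbol\Delta_0:=\boldsymbol\omega(0)$ and $\boldsymbol\Delta_i:=\boldsymbol\omega(ic/N)-\boldsymbol\omega((i-1)c/N)$ for $1\le i\le N$. Then
$$|\boldsymbol\Delta_i|\lesssim\min\{1,n^{-\rho(i-1)c/N}\},$$
and $\boldsymbol\Delta_i$ has an unbiased estimator with variance $\lesssim n^{ic/N-1}$.

Substitute $\sum_i\boldsymbol\Delta_i=\boldsymbol\omega(c)$ for $\boldsymbol\omega$ in the Taylor polynomial of (11), at a cost $\lesssim n^{-\rho c}$. Expand the result into products of coordinates of $\boldsymbol\Delta_{i_1},\dots,\boldsymbol\Delta_{i_m}$, $m\le q$. Keep only the products with $i_1+\dots+i_m\le N$. Each discarded product is $\lesssim n^{-\rho c(N-q)/N}\le n^{-\rho c+\zeta/2}$.

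Split the unused half of the sample into $q$ equal parts. Define $T$ by estimating the factors of each retained product from different parts. Each product is then estimated without bias. Its variance is a sum of terms, each a product of squared means and at least one variance. Since $i_1+\dots+i_m\le N$, every term is $\lesssim n^{c-1}$.

Thus the conditional bias is $\lesssim n^{-\rho c+\zeta/2}$ and the conditional variance is $\lesssim n^{c-1}$. Averaging over the pilots proves the lemma. ∎

#### C.2 The quadratic statistic

The biases may be irregular functions of the random effects, and so are not independent of them. The next lemma controls this dependence.

**Lemma 2.** *Let $M\to\infty$ and $h\asymp M^{-1/d}$. Let the blocks $\mathcal B_1,\dots,\mathcal B_M$ satisfy $|\mathcal B_i|\ge J/(CM)$ and lie in balls of radius $h$ whose concentric doubles are disjoint. Suppose that, given $Z$, all $T_j$ and $T_j'$ are independent, with means $W_j+b_j(Z_j)$ and variances at most $\bar w$, where $|b_j|\le\bar b$. If*
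$$\bar b^2M^{\alpha+1/2}\log M\to0\qquad\text{and}\qquad \bar wM^{1+\alpha}/J\to0, \tag{12}$$
*then $\boldsymbol T^\top\boldsymbol A\boldsymbol T'=\sigma^2\boldsymbol Z^\top\boldsymbol A\boldsymbol Z+o_P(M^{-1/2})$, uniformly for bounded $(\mu,\sigma)$. Moreover, $M\boldsymbol Z^\top\boldsymbol A\boldsymbol Z\sim\chi^2_M$.*

*Proof.* Put $\bar{\boldsymbol D}:=\boldsymbol G\boldsymbol D\boldsymbol G^\top$. The last assertion holds because $\boldsymbol G\boldsymbol Z\sim N(\boldsymbol 0,\bar{\boldsymbol D})$.

*Matrix bounds.* Let $z_i$ be the centers of the balls. Let $\psi$ be smooth, equal to one on the unit ball, and supported in its double. For $f=\sum_ix_i\psi((\cdot-z_i)/h)$, we have $\|f\|_{H^m}^2\le Ch^{d-2m}|\boldsymbol x|^2$ for $m=0$ and $m=3$, and hence for $m=\nu+d/2$ by interpolation. The block averages of $f$ are the $x_i$, so (4) gives $|\boldsymbol x|^4\le Ch^{-2\nu}|\boldsymbol x|^2\boldsymbol x^\top\bar{\boldsymbol D}\boldsymbol x$. Using also (4) with $f=1$ on $\mathcal S$, and $\|\boldsymbol G\|^2\le CM/J$, we obtain
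$$\|\bar{\boldsymbol D}^{-1}\|\le Ch^{-2\nu},\qquad \|\boldsymbol A\|\le CM^\alpha/J,\qquad \boldsymbol 1^\top\boldsymbol A\boldsymbol 1\le C/M.$$
In addition, $\boldsymbol A$ has rank $M$ and $\boldsymbol A\boldsymbol D\boldsymbol A=\boldsymbol A/M$.

*The conditional mean.* Let $\boldsymbol b:=(b_j(Z_j))_j$, $\boldsymbol m:=\sigma\boldsymbol Z+\mu\boldsymbol 1+\boldsymbol b$ and $\boldsymbol U:=\boldsymbol A\boldsymbol Z$. Given $Z$, the statistic has mean
$$\boldsymbol m^\top\boldsymbol A\boldsymbol m=\sigma^2\boldsymbol Z^\top\boldsymbol A\boldsymbol Z+2\sigma\mu\boldsymbol 1^\top\boldsymbol U+2\sigma\boldsymbol b^\top\boldsymbol U+(\mu\boldsymbol 1+\boldsymbol b)^\top\boldsymbol A(\mu\boldsymbol 1+\boldsymbol b).$$
The second term is centered with variance $O(M^{-2})$. The last is at most $C(M^{-1}+\bar b^2M^\alpha)=o(M^{-1/2})$.

Consider the third term. We have $U_j=0$ outside the blocks, and $U_j=(\bar{\boldsymbol D}^{-1}\boldsymbol G\boldsymbol Z)_i/(M|\mathcal B_i|)$ for $j\in\mathcal B_i$. So $U_j$ has standard deviation at most $CJ^{-1}h^{-\nu}$, and its covariance with each block average lies in $[0,C/J]$. For $l$ in a block, $Z_l$ differs from its block average by a variable with standard deviation at most $Ch^\nu$. Hence $|\operatorname{Cov}[U_j,Z_l]|\le C/J$.

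For $j,l$ in the blocks, let $\hat U_j,\hat U_l$ be the conditional means of $U_j,U_l$ given $(Z_j,Z_l)$. The covariance matrix of $(Z_j,Z_l)$ has smallest eigenvalue $1-D_{jl}\asymp|s_j-s_l|^{2\nu}$. The covariance bound and the standard deviation bound therefore give
$$E\hat U_j^2+E\hat U_l^2\le CJ^{-2}\max(h,|s_j-s_l|)^{-2\nu}.$$
By normality,
$$E[U_jU_l\mid Z_j,Z_l]=A_{jl}/M+\hat U_j\hat U_l-E[\hat U_j\hat U_l].$$
Multiplying by $b_j(Z_j)b_l(Z_l)$ and summing, we get
$$E(\boldsymbol b^\top\boldsymbol U)^2\le\frac{E[\boldsymbol b^\top\boldsymbol A\boldsymbol b]}M+\frac{C\bar b^2}{J^2}\sum_{j,l}\max(h,|s_j-s_l|)^{-2\nu}\le C\bar b^2(M^{\alpha-1}+\log M).$$
The last step sums over dyadic distances, using that a ball of radius $x\ge h$ contains at most $CJx^d$ sites. By (12) and $\alpha\ge1/2$, this bound is $o(1/M)$.

*The conditional variance.* It is at most
$$2\bar w\|\boldsymbol A\|\,\boldsymbol m^\top\boldsymbol A\boldsymbol m+\bar w^2M\|\boldsymbol A\|^2.$$
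This is $o_P(1/M)$, because $\bar w\|\boldsymbol A\|=o(1/M)$ and $\boldsymbol m^\top\boldsymbol A\boldsymbol m=O_P(1)$. ∎

Let $\mathcal E_K$ be the event that $1/K\le\gamma(s)\le K$ on all of $\mathcal S$. Its probability tends to one as $K\to\infty$, uniformly for bounded $(\mu,\sigma)$. We always take $K\ge\max(B,\beta,1/\beta)$. By (10) and a union bound, the pilots $\hat\gamma_j:=1/\hat\lambda_j$ satisfy $\max_j|\hat\gamma_j-\gamma_j|\to0$ in probability on $\mathcal E_K$.

**Proposition 2.** *Fix $K$, a nonempty region $R$, $t\in(0,\kappa/2]$ and $t'>t$. There is an estimator $\hat\sigma^2_{R,t}$ of the form (2), not depending on $\beta$, such that*
$$\hat\sigma^2_{R,t}=\sigma^2\boldsymbol Z^\top\boldsymbol A\boldsymbol Z+o_P(M^{-1/2})\qquad\text{on }\ \mathcal E_K\cap\Big\{\inf_{s\in R}\theta(\gamma(s))\ge t'\Big\},$$
*uniformly over $\mathcal P_n$ and $\beta\in[1/K,K]$. If $t<\kappa/2$, then $M\asymp n^{2t}$. If $t=\kappa/2$, the blocks are the $J_R$ single sites of $R$.*

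*Proof.* If $t<\kappa/2$, put $h=n^{-2t/d}$ and pack $M\asymp n^{2t}$ disjoint balls of radius $2h$ into $R$. The blocks are the sets of sites in the concentric balls of radius $h$. If $t=\kappa/2$, use single sites and $h=c_0J^{-1/d}/5$. In both cases, (C2) gives the geometric conditions of Lemma 2, and $M=n^{2t+o(1)}$.

Put $c:=1+\kappa-(2+2\alpha)t'$. If $c\le0$, the event is empty by (3). Otherwise, obtain $T_j$ and $T_j'$ by applying Lemma 1 with $\zeta=(t'-t)/2$ to the two halves of each sample.

For the analysis, replace $T_j$ and $T_j'$ by $W_j$ whenever $\gamma_j\notin[1/K,K]$ or $\theta(\gamma_j)<t'$. This replacement depends only on $Z_j$, and it does not change the estimator on the stated event. By (3) and Lemma 1, the modified variables satisfy the assumptions of Lemma 2 with
$$\bar b=Cn^{-(\alpha+1/2)t'+\zeta},\qquad \bar w=Cn^{\kappa-(2+2\alpha)t'+\zeta}+\bar b^2.$$
Both limits in (12) follow from $t'-t=2\zeta$ and $M\le J$. ∎

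#### C.3 Proof of Theorem 1(b)

Fix a large integer $m$ and put $\zeta=1/m$. Consider all models with $\beta,e^\mu,\sigma^2\in[1/m,m]$ and $B\le m$. Let $\hat{\mathcal C}$ be the cell that contains the site with the largest $\hat\gamma_j$. By continuity of $Z$ and consistency of the pilots, we can choose $K$ and $L$, depending only on $m$, so that with probability at least $1-\zeta-o(1)$ the event $\mathcal E_K$ holds and
$$\inf_{s\in\hat{\mathcal C}}\theta(\gamma(s))\ge\theta(\gamma_{\max})-\zeta.$$

For $t$ in the grid $\{\zeta,2\zeta,\dots\}\cap(0,\kappa/2)$, compute $\hat\sigma_t^2:=\hat\sigma^2_{\hat{\mathcal C},t}$ with $t'=t+\zeta$. Following Lepski (1990), let $\hat t$ be the largest grid point such that $|\hat\sigma^2_{\hat t}-\hat\sigma^2_t|\le2n^{-t+\zeta}$ for all grid points $t\le\hat t$. The estimator is $\hat\sigma^2_{\hat t}$ truncated to $[0,m]$.

Let $t_*$ be the largest grid point with $t_*+2\zeta\le\theta(\gamma_{\max})$. There are finitely many cells and grid points. So Proposition 2 shows that, with probability at least $1-\zeta-o(1)$,
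$$|\hat\sigma_t^2-\sigma^2|\le n^{-t+\zeta}\qquad\text{for all grid points }t\le t_*.$$
Then $\hat t\ge t_*$, and the error is at most $3n^{-t_*+\zeta}$. Since $t_*\ge\min\{\theta(\gamma_{\max}),\kappa/2\}-3\zeta$, this is at most $n^{5\zeta}\delta_n$ for large $n$. If $t_*$ does not exist, then $\delta_n\ge n^{-3\zeta-o(1)}$, and the truncation gives the same bound.

Thus there are increasing integers $n_m$ such that, for $n\ge n_m$, the error is at most $n^{5/m}\delta_n$ with probability at least $1-2/m$ in all these models. Use the $m$-th estimator for $n_m\le n<n_{m+1}$. ∎

#### C.4 Proof of Theorem 2(b)

By part (a), it suffices to obtain $\liminf\Psi_n\ge0$. This is trivial if $\gamma_c=\infty$. Otherwise, fix $K$, $L$ and $g>\gamma_c$. Let $R_+$ be the union of the cells on which $\inf\gamma\ge g$, and let $\hat R$ be the union of the cells in which all $\hat\gamma_j\ge g$. By (F1), $P(\mathcal E_K,\hat R\ne R_+)\to0$ uniformly. Use the estimator $\hat\sigma^2_{\hat R,\kappa/2}$ with $t'=\theta(g)$, or zero if $\hat R$ is empty.

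Let $R$ be a nonempty region, and let $\boldsymbol Z_R$ and $\boldsymbol D_R$ be the restrictions to its sites. On $\mathcal E_K\cap\{R_+=R\}$, Proposition 2 gives
$$\hat\sigma^2=\sigma^2S_R+o_P(J^{-1/2}),\qquad S_R:=\boldsymbol Z_R^\top\boldsymbol D_R^{-1}\boldsymbol Z_R/J_R.$$
The length and direction of a standard normal vector are independent. Hence $\boldsymbol Z+(S_R^{-1/2}-1)E[\boldsymbol Z\mid\boldsymbol Z_R]$ is independent of $S_R$. By (F2), this vector differs from $\boldsymbol Z$ by $o_P(1)$ in the maximum norm. By (F1), the event $\{R_+=R\}$ is therefore asymptotically independent of $S_R$, uniformly in $(\mu,\sigma^2)$.

Since $J_RS_R\sim\chi^2_{J_R}$, summing over $R$ yields
$$P\left(|\hat\sigma^2-\sigma^2|\le z\sigma^2\sqrt{2/J}\right)\ge E\left[2\Phi\left(z\sqrt{\pi(R_+)}\right)-1\right]-P(\mathcal E_K^c)-o(1),$$
uniformly over $\mathcal P_n$ and $z$. Furthermore,
$$0\le E[\pi_c-\pi(R_+)]\le\sup_{s\in\mathcal S}P\{\gamma(s)>\gamma_c,\ s\notin R_+\}.$$
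The right side tends to zero as $L\to\infty$ and $g\downarrow\gamma_c$, uniformly on $I_0\times I$.

For each $m$, we can thus choose $(K,L,g)$ so that $\Psi_n(\hat\sigma^2,z)\ge-1/m$ for all $z\le m$ and all large $n$. Letting $m$ increase slowly, as in C.3, completes the proof. ∎
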